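# ON THE NUMBER OF TEST STRATEGIES IN FAN'S MINIMAX THEOREM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Kum showed that the concavelike condition in Fan's minimax theorem need only be tested against finitely many strategies of the opponent at a time. We ask on which strategy spaces $X$ a fixed number $m\ge2$ of mixed strategies is enough. We consider payoffs which are upper semicontinuous on $X$, separate its points, are convexlike in the other variable, and satisfy the coercivity condition of Kim and Kum. For these payoffs, $m$ tests suffice on a compact metrizable space if and only if it contains no $(m-1)$-sphere. They suffice on a non-compact metrizable space if and only if it contains no $(m-1)$-cell. The proof rests on a Gordan type theorem with a third, geometric alternative, which holds in arbitrary topological spaces.

*2020 Mathematics Subject Classification*: Primary 49J35; Secondary 52A07, 91A05.

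*Key words and phrases*: Fan's minimax theorem, Weak concavelike, $m$-concavelike, Convex projections.

## 1. INTRODUCTION

The minimax theorem of von Neumann [11] establishes the equality

$$(\dagger)\qquad \sup_{x\in X}\inf_{y\in Y}f(x,y)=\inf_{y\in Y}\sup_{x\in X}f(x,y)$$

for bilinear functions on simplices. In 1953, Fan freed it from linear structure. He called $f$ *concavelike on $X$* if for all $x_1,x_2\in X$ and $\lambda\in[0,1]$, some $x_0\in X$ satisfies

$$f(x_0,y)\ge\lambda f(x_1,y)+(1-\lambda)f(x_2,y)\tag{1.1}$$

for every $y\in Y$. Exchanging the variables and reversing the inequality defines *convexlike on $Y$*.

**Theorem A.** [5]. *Let $X$ be a non-empty compact Hausdorff space and $Y$ a non-empty set. If $f:X\times Y\to\mathbb R$ is upper semicontinuous in $x$, concavelike on $X$ and convexlike on $Y$, then $(\dagger)$ holds.*

Fan's conditions have been relaxed in many ways; see, e.g., [10] and its references. In 2010, Kim and Kum called $f$ *weak concavelike on $X$* if (1.1) can be achieved on any given finite subset of $Y$, with $x_0$ depending on that subset. They obtained the following:

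**Theorem B.** [6]. *Let $D$ be a non-empty compact subset of a topological space $X$, and let $Y$ be a non-empty set. Suppose that $f:X\times Y\to\mathbb R$ is upper semicontinuous in $x$, weak concavelike on $X$ and convexlike on $Y$, and that*

$$\inf_{y\in Y}\sup_{x\in X\setminus D}f(x,y)<\inf_{y\in Y}\sup_{x\in X}f(x,y).$$

*Then $(\dagger)$ holds.*

The finite test sets in Theorem B are arbitrarily large, and for compact $X$ the finite intersection property turns the weak condition back into Fan's. This suggests a question: *on which spaces $X$ is a fixed number of tests enough, however large $Y$ may be?*

Two earlier results are closest to our answer. The first is due to Ricceri [8, Theorem 1.2]. In our sign convention, it concerns functions that are convex in $y$ and have closed compact upper level sets in $x$. It says that if $(\dagger)$ fails, then some $f(\cdot,y)$ has two global maximizers. The second is a theorem of Dijkstra, Goodsell and Wright:

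**Theorem C.** [4]. *Let $1\le m<n$. If a non-convex compact subset of $\mathbb R^n$ has convex projections onto all $m$-dimensional planes, then it contains a topological $(m-1)$-sphere.*

Theorem C was extended to unbounded closed sets in [1] and to open sets of directions in [3]. Projections of finite codimension in Hilbert space are studied in [2].

Our problem involves one-sided inequalities for an arbitrary family of semicontinuous functions. It cannot simply be reduced to finitely many of them, because the resulting image of $X$ in $\mathbb R^n$ may contain spheres although $X$ does not. We borrow from the literature on convex projections the idea of passing repeatedly to exposed faces. We combine it with a minimality argument which produces a subset of $X$ on which *all* the payoffs are affine functions of finitely many of them.

In this paper, we first define the $m$-concavelike condition, in which the tests are $m$ mixed strategies, and prove a Gordan type theorem with three alternatives. Next we deduce minimax theorems in the non-compact and compact settings, and a version of Theorem C in every Hausdorff locally convex space. Finally, two examples show that our topological hypotheses are necessary on every metrizable space. For point-separating payoffs, it follows for instance that the least sufficient number of tests is three on a square or a torus, and four on the plane or the $2$-sphere.

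## 2. PRELIMINARIES

Throughout, $X$ and $Y$ are non-empty, $f:X\times Y\to\mathbb R$, and $\sup\emptyset=-\infty$. Compact spaces need not be Hausdorff. An *$n$-cell* is a subspace homeomorphic to $[0,1]^n$, and an *$n$-sphere* is one homeomorphic to $S^n$. We write $\operatorname{co}$ for the convex hull and $\partial\Phi$ for the relative boundary of a convex set $\Phi$. The standard facts of finite-dimensional convexity that we use are in [9].

A *mixture on* a set $S$ is a probability measure $\mu$ with finite support in $S$. We identify points with Dirac measures and write $h(\mu)=\int h\,d\mu$. In the same way we define $f(x,\eta)$ and $f(\mu,\eta)$. The set of maximizers of $h$ on $S$ is denoted by $M(S,h)$. We say that $f$ *separates the points of* $D\subseteq X$ if $f(x,\cdot)\ne f(x',\cdot)$ for distinct $x,x'\in D$.

**Definition 1.** Let $m\ge1$. The function $f$ is *$m$-concavelike on $X$* if for any $x_1,x_2\in X$, $\lambda\in[0,1]$ and mixtures $\eta_1,\dots,\eta_m$ on $Y$, there is $x_0\in X$ such that

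$$f(x_0,\eta_i)\ge\lambda f(x_1,\eta_i)+(1-\lambda)f(x_2,\eta_i),\qquad i=1,\dots,m.$$

Every function is $1$-concavelike, and $f$ is weak concavelike exactly when it is $m$-concavelike for all $m$. For a classical example, take $f(x,A)=\langle Ax,x\rangle$, where $x$ is a unit vector in $\mathbb C^n$, $n\ge2$, and $A$ is Hermitian. This function is $2$-concavelike by the Toeplitz–Hausdorff theorem, but it is not concavelike.

If $Y$ is convex and $f$ is affine in $y$, Definition 1 is just the condition of Kim and Kum for test sets with at most $m$ elements. For general $f$, the mixtures are indispensable:

**Example 1.** Let $X=\{0,\dots,m\}$ and $Y=X\times[0,1]$. Put $f(x,(j,t))=-t$ if $x=j$, and $f(x,(j,t))=t$ otherwise. Any $m$ of the functions $f(\cdot,y)$ have a common maximizer, so (1.1) can be achieved on any $m$ points of $Y$.

Also, $f$ is convexlike on $Y$. Consider $\lambda f(\cdot,(j,t))+(1-\lambda)f(\cdot,(j',t'))$, where we may assume that $a:=\lambda t\ge b:=(1-\lambda)t'$. This function equals $f(\cdot,(j,a+b))$ if $j=j'$, and is at least $f(\cdot,(j,a-b))$ otherwise. Nevertheless, the two sides of $(\dagger)$ are $-1$ and $0$.

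Let $\mathcal F$ be the set of functions $a+tf(\cdot,\eta)$ on $X$, where $a\in\mathbb R$, $t\ge0$ and $\eta$ is a mixture on $Y$. It is a convex cone containing the constants. We first record the counterpart of [6, Lemma 1].

**Lemma 1.** *If $f$ is $m$-concavelike on $X$, then for all $q_1,\dots,q_m\in\mathcal F$ and every mixture $\mu$ on $X$, some $x\in X$ satisfies $q_i(x)\ge q_i(\mu)$ for all $i$.*

*Proof.* For mixtures of two points this is Definition 1, since constants and non-negative factors preserve the inequalities. In general, write $\mu=(1-t)\mu'+tx'$, where $\mu'$ has smaller support. Replace $\mu'$ by a point, using induction, and then apply the two-point case. ∎

Let $Z$ be compact and let $\Delta_n$ be the simplex of probability vectors in $\mathbb R^n$. The mixtures $\sum_{j=1}^n t_jx_j$ are parametrized by the compact space $\Delta_n\times Z^n$. If $h:Z\to\mathbb R$ is upper semicontinuous, then so is $(t,x)\mapsto\sum t_jh(x_j)$. Indeed, we may assume $h\le0$, and products of non-negative lower semicontinuous functions are lower semicontinuous.

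The next lemma uses the product from Nash's bargaining solution [7].

**Lemma 2.** *Let $h_1,\dots,h_r$ be upper semicontinuous real functions on a compact space $Z$. Suppose that a mixture $\mu$ on $Z$ satisfies $h_i(\mu)>b_i$ for all $i$. Then there are $\lambda_1,\dots,\lambda_r>0$ and a mixture $\nu$ on $M(Z,\sum\lambda_ih_i)$ such that $h_i(\nu)>b_i$ for all $i$.*

*Proof.* Maximize $\prod_i(h_i(\nu)-b_i)$ over the mixtures $\nu$ on $Z$ with $h_i(\nu)\ge b_i$ for all $i$. By Carathéodory's theorem, it is enough to consider mixtures of $r+1$ points. We are then maximizing an upper semicontinuous function on a closed subset of $\Delta_{r+1}\times Z^{r+1}$. Thus a maximizer $\nu$ exists, and the maximum is positive.

Put $\lambda_i=1/(h_i(\nu)-b_i)$. For $x\in Z$, differentiate the logarithm of the product along $(1-t)\nu+tx$ at $t=0$. This gives $\sum\lambda_ih_i(x)\le\sum\lambda_ih_i(\nu)$. Hence $\nu$ is supported by $M(Z,\sum\lambda_ih_i)$. ∎

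For the rest of this section, $X$ is a topological space, and $f$ is upper semicontinuous in $x$ and $m$-concavelike on $X$. We fix $y_0\in Y$, put $g=f(\cdot,y_0)$, and work in one of two settings:

(I) $X$ is compact, $K=X$, and $\gamma=-\infty$;

(II) $m\ge2$, $\gamma\in\mathbb R$, and $K=\{x\in X\mid g(x)\ge\gamma\}$ is non-empty and compact.

In both settings, let $G=\max_K g$. We need a form of the $m$-concavelike condition which passes to suitable subsets of $K$.

**Definition 2.** A non-empty closed set $Z\subseteq K$ is *admissible* if the following holds. Whenever $q_1,\dots,q_m\in\mathcal F$ and $\mu$ is a mixture on $M(Z,q_1+\dots+q_m)$ with $g(\mu)>\gamma$, there is $x\in Z$ such that $q_i(x)\ge q_i(\mu)$ for all $i$.

These inequalities are necessarily equalities, because $\sum q_i(x)\le\sum q_i(\mu)$.

**Lemma 3.** (i) *If $p\in\mathcal F$ and some mixture $\mu$ on $M(K,p)$ satisfies $g(\mu)>\gamma$, then $M(K,p)\subseteq M(X,p)$.*

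(ii) *The set $K$ is admissible.*

*Proof.* In setting (I), assertion (i) is trivial and (ii) follows from Lemma 1. So we assume (II).

(i) Suppose that $p(x)>p(\mu)$ for some $x\in X$. For small $t>0$, the mixture $\mu'=(1-t)\mu+tx$ satisfies $g(\mu')>\gamma$ and $p(\mu')>p(\mu)$. Since $m\ge2$, Lemma 1 gives a point $x'$ with $g(x')>\gamma$ and $p(x')>p(\mu)$. Then $x'\in K$, contrary to $p(\mu)=\max_K p$.

(ii) Let $q_i$ and $\mu$ be as in Definition 2 with $Z=K$. For $\varepsilon>0$, Lemma 1 gives $x_\varepsilon\in X$ with

$$q_i(x_\varepsilon)+\varepsilon g(x_\varepsilon)\ge q_i(\mu)+\varepsilon g(\mu),\qquad i=1,\dots,m.$$

By (i), $\sum q_i(x_\varepsilon)\le\sum q_i(\mu)$. Summing the displayed inequalities therefore yields $g(x_\varepsilon)\ge g(\mu)$, so $x_\varepsilon\in K$. Hence the closed sets

$$\{x\in K\mid q_i(x)\ge q_i(\mu)-\varepsilon(G-g(\mu))\text{ for all }i\}$$

are non-empty. They decrease as $\varepsilon\downarrow0$, and any common point is as required. ∎

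**Lemma 4.** (i) *If $Z$ is admissible and $p\in\mathcal F$, then $M(Z,p)$ is admissible.*

(ii) *The intersection of a non-empty chain of admissible sets is admissible.*

*Proof.* We treat both cases together. Let $W$ be the set in question, which is non-empty and closed.

In case (i), assume that $\max_Zp=0$, and put $Z_\alpha=Z$ and $p_\alpha=\alpha p$ for $\alpha=1,2,\dots$. In case (ii), let $(Z_\alpha)$ be the chain, ordered by reverse inclusion, and put $p_\alpha=0$. In both cases $p_\alpha=0$ on $W$, and we have the following property:

$(*)$ Let $u_1,\dots,u_s\in\mathcal F$ and $a_1,\dots,a_s\in\mathbb R$. If the set $\{x\in Z_\alpha\mid u_i(x)+p_\alpha(x)\ge a_i\text{ for all }i\}$ is non-empty for arbitrarily large $\alpha$, then some $x\in W$ satisfies $u_i(x)\ge a_i$ for all $i$.

Indeed, these sets are closed in $K$ and decrease with $\alpha$, and every common point lies in $W$.

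Now let $q_1,\dots,q_m\in\mathcal F$ and $q=\frac1m\sum q_i$. Let $\mu$ be a mixture on $M(W,q)$ with $g(\mu)>\gamma$. Fix $\delta>0$ with $g(\mu)-2\delta>\gamma$. Since $\max_Wq=q(\mu)$, property $(*)$ shows that for all large $\alpha$,

$$q+p_\alpha<q(\mu)+\delta^2\quad\text{on }Z_\alpha.\tag{2.1}$$

For such an $\alpha$, put

$$h_i=q_i+\delta g+p_\alpha,\qquad b_i=q_i(\mu)+\delta g(\mu)-\delta^2.$$

Then $h_i(\mu)>b_i$. Lemma 2 gives $\lambda_i>0$ and a mixture $\nu$ on $M(Z_\alpha,\sum\lambda_ih_i)$ with $h_i(\nu)>b_i$ for all $i$. Averaging over $i$, we obtain

$$q(\nu)+p_\alpha(\nu)+\delta g(\nu)>q(\mu)+\delta g(\mu)-\delta^2.$$

Together with (2.1), this gives $g(\nu)>g(\mu)-2\delta>\gamma$. We may therefore apply the admissibility of $Z_\alpha$ to $\nu$ and the functions $\lambda_ih_i$. It yields a point of $Z_\alpha$ at which $h_i\ge b_i$ for all $i$.

By $(*)$, some $x\in W$ satisfies $q_i(x)+\delta g(x)\ge b_i$ for all $i$. Consequently

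$$q_i(x)\ge q_i(\mu)-\delta(G-g(\mu))-\delta^2,\qquad i=1,\dots,m.$$

Letting $\delta\downarrow0$ and using the compactness of $W$, as in Lemma 3, completes the proof. ∎

## 3. MINIMAX THEOREMS FOR $m$-CONCAVELIKE FUNCTIONS

Our basic result adds a third possibility to the two alternatives of [6, Theorem 1].

**Theorem 1.** *Let $D$ be a non-empty compact subset of a topological space $X$, and let $c\in\mathbb R$. Let $m\ge2$, or let $m=1$ and $D=X$. Assume that*

(1) *$f$ is upper semicontinuous in $x$ and $m$-concavelike on $X$;*

(2) *$f$ is convexlike on $Y$;*

(3) *for some $y_0\in Y$, we have $f(\cdot,y_0)<c$ on $X\setminus D$.*

*Then at least one of the following holds:*

(A) *some $\bar x\in D$ satisfies $f(\bar x,y)\ge c$ for all $y\in Y$;*

(B) *some $\bar y\in Y$ satisfies $f(x,\bar y)\le c$ for all $x\in X$;*

(C) *there are a compact set $Z\subseteq D$ and $y_1,\dots,y_r\in Y$ such that $\varphi=(f(\cdot,y_1),\dots,f(\cdot,y_r))$ is continuous on $Z$ and, with $\Phi=\operatorname{co}\varphi(Z)$,*

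- (C1) *$\dim\Phi\ge m$;*
- (C2) *$\varphi(Z)$ contains a non-empty open subset of $\partial\Phi$, and all of $\partial\Phi$ if $D=X$;*
- (C3) *for every $y\in Y$, the restriction of $f(\cdot,y)$ to $Z$ is an affine function of $\varphi$;*
- (C4) *$Z\subseteq M(X,f(\cdot,\eta))$ for some mixture $\eta$ on $Y$.*

*Proof.* Assume that (A) and (B) fail, and put $g=f(\cdot,y_0)$. If $D=X$, we use setting (I). Otherwise we use setting (II) with $\gamma=c$. In that case $K$ is a closed subset of $D$, and it is non-empty because (B) fails.

*Step 1. Construction of $\varphi$.* We begin with the covering and separation argument of [6]. Since (A) fails, finitely many of the open sets $\{f(\cdot,y)<c\}$ cover $D$. By (3), there are $y_1=y_0,y_2,\dots,y_r$ such that the functions $f_i=f(\cdot,y_i)$ satisfy

$$\min_i f_i(x)<c\quad\text{for all }x\in X.\tag{3.1}$$

Put $\varphi=(f_1,\dots,f_r)$.

Suppose that $S\subseteq X$ and that every convex combination of $f_1,\dots,f_r$ exceeds $c$ somewhere on $S$. Then some mixture $\mu$ on $S$ has $f_i(\mu)>c$ for all $i$. Otherwise, we could separate $\operatorname{co}\varphi(S)$ from $(c,\infty)^r$. The separating functional would have non-negative coefficients, and normalizing them would give a convex combination which is at most $c$ on $S$.

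This observation applies to $S=X$. Indeed, by (2) and induction, every convex combination of the $f_i$ majorizes some $f(\cdot,y)$, and (B) fails. Let $\mu_0$ be the resulting mixture.

It also applies to $S=K$. In setting (I) there is nothing to add. In setting (II), given a convex combination $p$, apply Lemma 1 to $\mu_0$ and the two functions $p$ and $g=f_1$. This gives a point of $K$ at which $p>c$.

By Lemma 2, there are now $\lambda_i>0$ and a mixture $\nu$ on

$$Z_0:=M\Big(K,\sum\lambda_if_i\Big)$$

with $f_i(\nu)>c$ for all $i$. By Lemmas 3 and 4, $Z_0$ is admissible and has property (C4).

The sum $\sum\lambda_if_i$ is constant on $Z_0$, which has two consequences. First, each $f_i$ is also lower semicontinuous on $Z_0$, so $\varphi$ is continuous there. Second,

$$\text{for every linear }l:\mathbb R^r\to\mathbb R,\ \ l\circ\varphi\text{ agrees on }Z_0\text{ with a member of }\mathcal F.\tag{3.2}$$

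To see (3.2), add a large multiple of $\sum\lambda_if_i$ to $l\circ\varphi$ and subtract the corresponding constant.

*Step 2. Choice of $Z$.* Call a pair $(Z,w)$ a *hole* if $Z\subseteq Z_0$ is admissible and

$$w\in\operatorname{co}\varphi(Z)\setminus\varphi(Z),\qquad w_1>\gamma.$$

By (3.1), $(Z_0,\varphi(\nu))$ is a hole. Choose a hole $(Z,w)$ for which $k=\dim\operatorname{co}\varphi(Z)$ is least. Clearly $k\ge1$.

Keep $w$ fixed, and consider the family of admissible sets $Z'\subseteq Z$ with $w\in\operatorname{co}\varphi(Z')$. Each member forms a hole with $w$, and hence has $\dim\operatorname{co}\varphi(Z')=k$. For a chain $(Z_\alpha)$ in this family, the sets

$$\Big\{(t,x)\in\Delta_{r+1}\times Z_\alpha^{r+1}\ \Big|\ \sum t_j\varphi(x_j)=w\Big\}$$

form a chain of non-empty closed subsets of a compact space. Thus $w\in\operatorname{co}\varphi(\bigcap Z_\alpha)$. Moreover, $\bigcap Z_\alpha$ is admissible by Lemma 4.

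By Zorn's lemma, the family has a minimal member. We rename it $Z$ and put $\Phi=\operatorname{co}\varphi(Z)$. This is a compact convex set of dimension $k$, and $Z$ inherits (C4) from $Z_0$.

*Step 3. Proof of* (C2). Let $u\in\partial\Phi$ with $u_1>\gamma$. Choose a linear functional $l$ which is not constant on $\Phi$ and attains its maximum over $\Phi$ at $u$. The set $Z'=M(Z,l\circ\varphi)$ is admissible by (3.2) and Lemma 4. Also, $u\in\operatorname{co}\varphi(Z')$, and this convex hull has dimension less than $k$. Therefore $(Z',u)$ is not a hole, which means that $u\in\varphi(Z')$. We have shown that

$$\{u\in\partial\Phi\mid u_1>\gamma\}\subseteq\varphi(Z).\tag{3.3}$$

The set on the left is open in $\partial\Phi$. It is non-empty because $w\in\Phi=\operatorname{co}\partial\Phi$ and $w_1>\gamma$. In setting (I), it is all of $\partial\Phi$. This proves (C2). It also follows from (3.3) that $w$ lies in the relative interior of $\Phi$.

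*Step 4. Proof of* (C1). Suppose that $k\le m-1$. Choose linear functionals $l_1,\dots,l_k$ which separate the points of $\Phi$. Put $l_{k+1}=-(l_1+\dots+l_k)$ and $l_i=0$ for $k+1<i\le m$. By (3.2), there are $q_i\in\mathcal F$ with $q_i=l_i\circ\varphi$ on $Z$. Their sum vanishes on $Z$, so $M(Z,\sum q_i)=Z$.

Take a mixture $\mu$ on $Z$ with $\varphi(\mu)=w$. Then $g(\mu)=w_1>\gamma$, and admissibility gives $x\in Z$ with $l_i(\varphi(x))=l_i(w)$ for all $i$. Hence $\varphi(x)=w$, a contradiction.

*Step 5. Proof of* (C3). Fix $y\in Y$, put $q=f(\cdot,y)$, and define

$$\hat q(u)=\sup\{q(\mu)\mid\mu\text{ is a mixture on }Z,\ \varphi(\mu)=u\},\qquad u\in\Phi.$$

This is a finite concave function. By Carathéodory's theorem and the compactness of $\Delta_{r+2}\times Z^{r+2}$, the supremum defining $\hat q(w)$ is attained by some $\mu$.

Since $w$ is a relative interior point of $\Phi$, the function $\hat q$ has a supergradient $l$ at $w$. For all $x\in Z$, we obtain

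$$q(x)-l(\varphi(x))\le\hat q(\varphi(x))-l(\varphi(x))\le\hat q(w)-l(w)=q(\mu)-l(\varphi(\mu)).$$

Thus $\mu$ is supported by $Z'=M(Z,q-l\circ\varphi)$, and so $w\in\operatorname{co}\varphi(Z')$. The set $Z'$ is admissible by (3.2), applied to $-l$, and Lemma 4. The minimality of $Z$ now forces $Z'=Z$. Hence $q-l\circ\varphi$ is constant on $Z$. ∎

**Remarks.** (i) The number $r$ in (3.1) does not depend on $m$, and (C1) is impossible for $m>r$. For weak concavelike functions we therefore recover [6, Theorem 1], and with it Theorem B.

(ii) If $f$ separates the points of $D$, then (C3) shows that $\varphi$ is injective on $Z$. It is then a homeomorphism of $Z$ onto $\varphi(Z)$. Since $\partial\Phi$ is a sphere of dimension at least $m-1$, *the set $Z$ contains an $(m-1)$-cell, and it contains an $(m-1)$-sphere if $D=X$.*

(iii) For $m=1$, alternative (C) gives two maximizers of some $f(\cdot,\eta)$. This is Ricceri's theorem in the case where $X$ is compact and $f$ is affine in $y$. For point-separating payoffs, each further test raises the dimension of this $0$-sphere of maximizers by one.

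We can now bound the number of tests in Theorem B.

**Theorem 2.** *Let $D$ be a non-empty compact subset of a topological space $X$, and let $m\ge2$. Assume that*

(1) *$f$ is upper semicontinuous in $x$ and $m$-concavelike on $X$;*

(2) *$f$ is convexlike on $Y$;*

(3) $\inf_{y\in Y}\sup_{x\in X\setminus D}f(x,y)<\inf_{y\in Y}\sup_{x\in X}f(x,y)$.

*Then $(\dagger)$ holds in each of the following cases:*

(a) *$f$ separates the points of $D$, and $D$ contains no $(m-1)$-cell;*

(b) *$D$ is a metric space of $(m-1)$-dimensional Hausdorff measure zero, and each $f(\cdot,y)$ is Lipschitz on $D$.*

*Proof.* Suppose that $(\dagger)$ fails. Choose a real number $c<\inf_Y\sup_Xf$ which exceeds both $\sup_X\inf_Yf$ and the left side of (3). Then Theorem 1 applies, and (A) and (B) are false. Hence (C) holds. In case (a), this contradicts Remark (ii).

In case (b), $\varphi$ is Lipschitz on $Z$, so $\varphi(Z)$ has $(m-1)$-dimensional measure zero. Radial projection from a relative interior point of $\Phi$ is a Lipschitz homeomorphism of $\partial\Phi$ onto a round sphere of dimension at least $m-1$. By (C2), a non-empty open subset of that sphere would have $(m-1)$-dimensional measure zero, which is impossible. ∎

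On a compact space only spheres need to be excluded, and Fan's condition itself is recovered.

**Theorem 3.** *Let $X$ be compact and $m\ge1$. Assume that*

(1) *$f$ is upper semicontinuous in $x$, is $m$-concavelike on $X$, and separates the points of $X$;*

(2) *$X$ contains no $(m-1)$-sphere or, more generally, no set $M(X,f(\cdot,\eta))$ contains one, where $\eta$ ranges over the mixtures on $Y$.*

*Then $f$ is concavelike on $X$. If $f$ is also convexlike on $Y$, then $(\dagger)$ holds.*

*Proof.* Let $\mu=\lambda x_1+(1-\lambda)x_2$ be a mixture on $X$. Let $Y'$ be the set of mixtures on $Y$, and put $f'(x,\eta)=f(x,\eta)-f(\mu,\eta)$ on $X\times Y'$. The function $f'$ separates points and satisfies the hypotheses of Theorem 1 with $D=X$ and any $c<0$.

Alternative (B) fails because $f'(\mu,\eta)=0$. Alternative (C) fails by Remark (ii), (C4) and assumption (2). Hence the closed set $\{x\mid f'(x,y)\ge c\text{ for all }y\in Y\}$ is non-empty for every $c<0$. By compactness these sets have a common point $x_0$, which satisfies (1.1) for all $y\in Y$.

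Finally, suppose that $f$ is convexlike on $Y$ and that $(\dagger)$ fails. Apply Theorem 1 to $f$, with $D=X$ and $c$ strictly between the two sides of $(\dagger)$. All three alternatives are then false, a contradiction. ∎

Theorem 1 also extends Theorem C to infinite dimensions.

**Corollary.** *Let $X$ be a non-convex compact subset of a real Hausdorff locally convex space $E$. Suppose that $T(X)$ is convex for every continuous linear map $T:E\to\mathbb R^m$. Then $X$ contains the relative boundary of an $m$-dimensional compact convex set.*

*Proof.* Take $a\in\operatorname{co}X\setminus X$, and put $f(x,y)=y(x-a)$ on $X\times E^*$. Theorem 1 applies with $D=X$ and $c=-1$. Alternative (A) fails since $a\notin X$, and (B) fails since $a\in\operatorname{co}X$. So (C) holds.

Let $k=\dim\Phi$, and choose $x_0,\dots,x_k\in Z$ with affinely independent images under $\varphi$. Let $L:\Phi\to E$ be the affine map with $L(\varphi(x_j))=x_j$. By (C3), every $y\in E^*$ takes the same value at $x$ and $L(\varphi(x))$ for $x\in Z$. Thus $L\circ\varphi$ is the identity on $Z$, and (C2) gives $L(\partial\Phi)\subseteq X$.

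The affine extension of $\varphi$ to $E$ is a left inverse of $L$. Hence $L(\partial\Phi)$ is the relative boundary of the $k$-dimensional set $L(\Phi)$. Intersect $L(\Phi)$ with an $m$-plane in its affine hull through a relative interior point. ∎

We next show that the presence of a single $(m-1)$-sphere in a compact Hausdorff space allows the minimax equality to fail.

**Example 2.** Let $X$ be a compact Hausdorff space containing an $(m-1)$-sphere $S$. By Tietze's theorem, a homeomorphism $S\to S^{m-1}$ extends to a continuous map $\psi$ from $X$ to the closed unit ball $B$ of $\mathbb R^m$. Put

$$Y=B\times\{u\in C(X,[0,1])\mid u=0\text{ on }S\},\qquad f(x,(b,u))=\langle b,\psi(x)\rangle-u(x).$$

Then $f$ is continuous in $x$ and affine on the convex set $Y$. It separates the points of $X$, by the injectivity of $\psi$ on $S$ and Urysohn's lemma.

To see that $f$ is $m$-concavelike, let $(b_i,u_i)\in Y$ for $i=1,\dots,m$, and let $\mu$ be a mixture on $X$. According as the $b_i$ are linearly independent or not, we can choose $v\ne0$ such that

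$$\langle b_i,v\rangle=1\text{ for all }i,\qquad\text{or}\qquad v_1\ge0\text{ and }\langle b_i,v\rangle=0\text{ for all }i.\tag{3.4}$$

Choose $t\ge0$ such that $s=\psi(\mu)+tv$ is a unit vector. The point $x_0\in S$ with $\psi(x_0)=s$ satisfies

$$f(x_0,(b_i,u_i))=\langle b_i,s\rangle\ge\langle b_i,\psi(\mu)\rangle\ge f(\mu,(b_i,u_i)).$$

However, $\sup_xf(x,(b,u))=|b|$, while $\inf_yf(x,y)\le-1$ for every $x$, with equality on $S$. Therefore

$$\sup_{x\in X}\inf_{y\in Y}f(x,y)=-1<0=\inf_{y\in Y}\sup_{x\in X}f(x,y).$$

The same computation shows that point separation cannot be dropped from Theorems 2(a) and 3. It suffices to take a continuous map $\psi$ of the Cantor set onto $S^{m-1}$ and put $f(x,b)=\langle b,\psi(x)\rangle$ for $b\in B$.

In a non-compact space, a cell is already enough to produce a gap. A sequence without cluster points takes the place of the missing part of the sphere.

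**Example 3.** Let $m\ge2$, and let $X$ be a non-compact metrizable space containing an $(m-1)$-cell $D$. Let $\psi$ be a homeomorphism of $D$ onto the cap

$$\Gamma=\{s\in S^{m-1}\mid s_1\ge-\tfrac12\}.$$

Choose distinct points $a_1,a_2,\dots\in X\setminus D$ with no cluster point in $X$. Define $\psi(a_n)\in S^{m-1}\setminus\Gamma$ so that every tail of the sequence $(\psi(a_n))$ is dense in $S^{m-1}\setminus\Gamma$. Put $\rho=0$ on $D$ and $\rho(a_n)=1/n$. Then $N=D\cup\{a_n\mid n\ge1\}$ is closed, and $\psi$ and $\rho$ are continuous on $N$.

Let $Y=B\times C(X,[0,1])$ and

$$f(x,(b,u))=\begin{cases}\langle b,\psi(x)\rangle-\rho(x),&x\in N;\\-3-u(x),&x\notin N.\end{cases}$$

Since $f\ge-2$ on the closed set $N$, the function $f$ is upper semicontinuous in $x$. It is affine in $y$ and separates the points of $X$.

We check that $f$ is $m$-concavelike. Let tests $(b_i,u_i)$ and a mixture $\mu$ be given. Every point of $N$ gives larger payoffs than every point outside $N$, so we may assume that $\mu$ is a mixture on $N$. Choose $v$, $t$ and $s=\psi(\mu)+tv$ as in Example 2. If $s\in\Gamma$, the corresponding point of $D$ serves as $x_0$. If $s\notin\Gamma$, we claim that

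$$\langle b_i,s\rangle>\langle b_i,\psi(\mu)\rangle-\rho(\mu)\quad\text{for all }i.$$

This is clear if $\rho(\mu)>0$. If $\rho(\mu)=0$, then $\mu$ is supported by $D$, so $\psi(\mu)_1\ge-\frac12>s_1$. Hence $t>0$ and $v_1<0$. We are then in the first case of (3.4), and the claim follows. As the inequalities are strict, we may take $x_0=a_n$ with $n$ large and $\psi(a_n)$ close to $s$.

As before, the two sides of $(\dagger)$ are $-1$ and $0$. Finally, for the first coordinate vector $e_1$, we have $f(\cdot,(e_1,0))\le-\frac12$ outside $D$. Thus assumptions (1)–(3) of Theorem 2 all hold.

Let us say that *$m$ tests suffice on $X$* if $(\dagger)$ holds for every $Y$ and every $f$ which separates the points of $X$ and satisfies (1)–(3) of Theorem 2 for some non-empty compact $D$. The question of the introduction now has the following answer.

**Theorem 4.** *Let $X$ be a non-empty metrizable space and $m\ge2$.*

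(i) *If $X$ is compact, then $m$ tests suffice on $X$ if and only if $X$ contains no $(m-1)$-sphere.*

(ii) *If $X$ is not compact, then $m$ tests suffice on $X$ if and only if $X$ contains no $(m-1)$-cell.*

*Proof.* Assertion (i) follows from Theorem 3 and Example 2, in which (3) holds with $D=X$. Assertion (ii) follows from Theorem 2(a) and Example 3. ∎

In particular, two tests suffice on every metrizable space without arcs, whatever its dimension. By invariance of domain, a $d$-manifold contains no $(d+1)$-cell, and a connected one contains a $d$-sphere only if it is itself a $d$-sphere. For $d\ge1$ and metrizable manifolds without boundary, Theorem 4 therefore gives the following values.

| Space $X$ | Least sufficient $m\ge2$ |
|---|---|
| Compact subset of $\mathbb R^d$ with non-empty interior | $d+1$ |
| Compact connected $d$-manifold other than $S^d$ | $d+1$ |
| $S^d$ | $d+2$ |
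| Non-compact $d$-manifold, such as $\mathbb R^d$ | $d+2$ |

The payoffs in Example 2 are continuous, whereas those in Example 3 need only be upper semicontinuous. We close with the problem that this leaves open.

**Question.** Which non-compact metrizable spaces admit $m$ tests when the payoffs are required to be continuous in $x$?
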